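# Exact Delay Limits for Decentralized Adaptive Stabilization of Diagonally Dominant Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time-varying delays can be tolerated when the nodes of an unknown nonlinear network tune their gains locally. The drift has a bounded Jacobian, and the input matrix is bounded and column diagonally dominant. Each delay $T$ is continuous, satisfies $t-T(t)\to\infty$, and increases by a bounded amount over unit time intervals. Kawano and Sun proposed a tuning rule for the case $\dot T\le d<1$. We prove that, with two or more nodes, their rule gives convergent states and gains for all such networks if and only if the time that $t-T(t)$ spends in a unit interval is uniformly bounded. No local rule of integral type tolerates any further delay, although centralized rules do. For arbitrary deterministic causal gain laws, a family of order-preserving delays can be handled with bounded gains if and only if the functions $t-T(t)$ eventually dominate one common divergent function. Hence no such law covers all delays with $\dot T<1$. Finally, we show that the output feedback theorems of Kawano and Sun fail for delayed outputs. For their rule, the sharp condition on the relative delayed output coupling $\mu$ is $\mu<1$ for bounded delays, and $\mu<(1-d)/r$ for $r$ delays with $\dot T\le d\in(0,1)$.

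## I. Introduction

A high-gain adaptive controller raises its gain for as long as it observes a nonzero state. It should bring the state to zero while the gain settles at a finite value. Kawano and Sun [1] obtained both properties for nonlinear time-delayed networks in which each node observes only its own state. Their delays may be unbounded, but must satisfy $\dot T\le d<1$. They also point out that, with fixed gains and row dominance, the weaker condition $t-T(t)\to\infty$ is enough [1, Remark III.3]. This paper asks how much of the gap between these two conditions is accessible to adaptive gains.

#### Literature Review

Adaptive stabilization of multivariable systems by a scalar gain is classical [2]. Sun *et al.* [3] extended it to locally tuned gains for delay-free, diagonally dominant linear networks, and [1] added nonlinearities and delays. In adaptive synchronization, decentralized controllers for time-varying delays are given in [4], and bounded nondifferentiable delays are treated in [5]. Without adaptation, asymptotic stability of monotone systems persists under all continuous delays with $t-T(t)\to\infty$ [6]. Decay under unbounded delays can be measured by a weight function [7], and Liu [8] uses such a weight, together with a known bound on the delay, in a centralized adaptive law.

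The adaptive results above give sufficient conditions on the delay. We are not aware of earlier necessary conditions on the delay for boundedness of adaptive gains.

#### Contribution

The relevant quantity turns out to be the *dwell* of a delay, that is, the longest total time during which the network reads from one unit interval of its past. A node can emit a small pulse at little cost to its own gain. If the dwell is infinite, a neighbor may receive this pulse for so long that its gain rises substantially, and this can recur forever.

For the networks and delays specified in Section II, we prove the following.

- The rule of [1] always makes the state converge. With at least two nodes, its gains converge for all networks exactly when the delays have finite dwell. Every local rule of integral type fails for every delay of infinite dwell.
- A family of order-preserving delays can be handled by some deterministic causal law with bounded gains exactly when it has a common envelope. In that case a decentralized rule with a clock suffices.
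- Theorems IV.3 and IV.4 of [1], on output feedback, are false as stated. We find the sharp additional hypothesis for the tuning rule, both for bounded delays and under a rate bound.

Weighted norms and the division of nodes according to their gains come from [1], [3]. Our weight function follows [7], [8], and our dead zone follows $\lambda$-tracking [9]. The window integral of Section III is a version of the Wiener amalgam norm [10].

#### Organization

Section II states the problem, and Section III develops two analysis tools. Section IV contains the main results and their output feedback counterparts. Section V gives examples, and the appendices contain the proofs.

#### Notation

The Euclidean norm is $|\cdot|$, and $|x|_v:=\sum_i v_i|x_i|$ for a positive vector $v$. Lebesgue measure is $\operatorname{meas}$, and $1_E$ is the indicator function of $E$. For $g\ge0$ and $\delta>0$, let $g^\delta(t):=\sup_{s\in[t-\delta,t]}g(s)$. Given nondecreasing gains $k_1,\dots,k_n$, we write $\mathcal J$ for the indices of the bounded ones and $\mathcal I$ for the others. The letter $C$ denotes constants that may depend on the trajectory, but not on time.

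## II. Problem Formulation

A continuous delay $T:[0,\infty)\to[0,\infty)$, with $\tau(t):=t-T(t)$, is *admissible* if, for some $R\ge0$,

$$\lim_{t\to\infty}\tau(t)=\infty,\qquad \tau(t')\ge\tau(t)-R\quad\text{whenever } t\le t'\le t+1. \tag{1}$$

The second condition holds if $T$ is bounded or if $\dot T$ has any finite upper bound. It also holds if $T$ is *order-preserving*, meaning that $\tau$ is nondecreasing. **All delays in this paper are admissible.**

For delays $T_1,\dots,T_r$, let $X(t):=(x(t),x(\tau_1(t)),\dots,x(\tau_r(t)))$. As in [1], we study

$$\dot x(t)=f(t,X(t))+B(t,X(t))K(t)x(t),\qquad t\ge0, \tag{2}$$

where $x(t)\in\mathbb R^n$ and $K=\operatorname{diag}\{k_1,\dots,k_n\}$. The initial function $\phi$ is bounded and continuous on $(-\infty,0]$. By a *network* (2) we mean a system with the following properties, which are the hypotheses of [1, Theorem IV.2] on $f$ and $B$.

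- The drift $f$ is continuous, is continuously differentiable in $X$ with bounded Jacobian, and satisfies $f(t,0)=0$.
- The matrix $B$ is continuous, bounded, and locally Lipschitz in $X$. For some $c>0$ and some positive vector $v$, it satisfies everywhere

$$v_jB_{j,j}+\sum_{i\ne j}v_i|B_{i,j}|\le-cv_j,\qquad j=1,\dots,n. \tag{3}$$

The tuning rule of [1] is

$$\dot k_i(t)=\min\{a_i,\;b_i|x_i(t-\Delta_i)|\},\qquad k_i(0)\ge0, \tag{4}$$

with constants $a_i,b_i>0$ and $\Delta_i\ge0$. More generally, a *local integral rule* is

$$\dot k_i(t)=\gamma_i\big(k_i(t),|x_i(t-\Delta_i)|\big),\qquad k_i(0)\ge0, \tag{5}$$

where $\gamma_i:[0,\infty)^2\to[0,\infty)$ is locally Lipschitz, and $\gamma_i(k,s)=0$ exactly when $s=0$. This class contains (4) and the power rules of [3].

Finally, a *gain law* is any deterministic rule that computes a diagonal $K(t)$ from $t$ and $x|_{(-\infty,t]}$. It may be centralized, discontinuous, and nonmonotone. A gain law *succeeds* on a network if, for every initial function, the closed loop has a unique absolutely continuous solution on each interval $[0,t]$, the state tends to zero, and $K$ is bounded. For monotone gains, boundedness is the same as convergence.

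**Problem II.1.** Characterize the delays for which success on all networks is achieved by the rule (4), by some local integral rule, and by some gain law. ◁

## III. Analysis of Delays and Monotone Gains

**Definition III.1.** The *dwell* of a delay $T$ is

$$D(T):=\sup_{p\in\mathbb R}\ \operatorname{meas}\{t\ge0:\ p\le t-T(t)\le p+1\}.\qquad\lhd$$

If $\dot T\le d<1$, then $D(T)\le1/(1-d)$. If $T\le\bar T$, then $D(T)\le1+\bar T$.

A delay of finite dwell may keep $\tau$ constant on an interval, so the integral of $g\circ\tau$ cannot in general be bounded by that of $g$. For a bounded $g:\mathbb R\to[0,\infty)$ of bounded support and $h>0$, we therefore use the *window integral*

$$\langle g\rangle_h:=\int_{\mathbb R}\ \sup_{s\in(t-h,t)}g(s)\,dt .$$

It is finite, monotone, subadditive, and positively homogeneous in $g$. Let $g^*(t):=\max_{1\le\ell\le r}g(\tau_\ell(t))$ for $t\ge0$, and $g^*(t):=0$ for $t<0$.

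**Theorem III.2.** For every measurable $g$ as above and all $h,\delta>0$,

$$\int g\le\langle g\rangle_h,\qquad \langle g^\delta\rangle_h\le\Big(1+\frac\delta h\Big)\langle g\rangle_h,\qquad \Big\langle\int_{\cdot-\delta}^{\cdot}g\Big\rangle_h\le(h+\delta)\int g. \tag{6}$$

Moreover,

$$\langle g^*\rangle_h\le N\langle g\rangle_h\quad\text{for all such } g \tag{7}$$

holds in each of the following cases:

I) all $T_\ell$ have finite dwell, with $h=1$ and some finite $N$;

II) all $\dot T_\ell\le d\in(0,1)$, with $h=1$ and $N=r/(1-d)$;

III) all $T_\ell\le\bar T$, with any $h>0$ and $N=1+\bar T/h$.

*Proof:* See Appendix A. ∎

The second tool yields convergence of the state and requires nothing of the dwell.

**Theorem III.3.** Let $z:\mathbb R\to\mathbb R^n$ be continuous, bounded on $(-\infty,0]$, and locally absolutely continuous on $[0,\infty)$. Suppose that, for almost all $t\ge0$,

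$$\dot z=g(t)+B(t)K(t)z,\qquad |g(t)|_v\le L\sup_{s\le t}|z(s)|_v,$$

where $B(t)$ is bounded and satisfies (3), and the gains are continuous, nonnegative, and nondecreasing. Let $\lambda\ge0$, and suppose that $\{t\ge0:|z_j(t)|\ge\varepsilon\}$ has finite measure for all $j\in\mathcal J$ and $\varepsilon>\lambda$.

Then $z$ is bounded, and $z_i(t)\to0$ for all $i\in\mathcal I$. If $\lambda=0$, then $z(t)\to0$.

*Proof:* See Appendix B. ∎

## IV. Limits of Decentralized Adaptive Stabilization

### A. Main Results

Our first main result replaces the rate bound in [1, Theorem IV.2] by finite dwell.

**Theorem IV.1.** Apply the rule (4) to a network (2) with admissible delays. For all initial conditions, the following hold:

I) the solution exists uniquely on $[0,\infty)$, and $x(t)\to0$;

II) if every delay has finite dwell, then every $k_i(t)$ has a finite limit.

*Proof:* See Appendix C. ∎

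The second main result is a converse. It applies to each individual delay of infinite dwell and to every local integral rule.

**Theorem IV.2.** Let $T$ be admissible with $D(T)=\infty$. Fix any local integral rule (5) for two nodes, including its initial gains. Then there is a bounded continuous function $\alpha$ such that the rule does not succeed on the linear network

$$\begin{aligned}\dot x_1(t)&=\alpha(t)x_1(t)-k_1(t)x_1(t),\\ \dot x_2(t)&=x_1(t-T(t))-k_2(t)x_2(t).\end{aligned} \tag{8}$$

For the rule (4), some solution has $k_2(t)\to\infty$.

*Proof:* See Appendix D. ∎

The cascade (8) has $B=-I_2$, and any constant gains $k_1>\sup\alpha$ and $k_2>0$ drive it to zero. Isolated nodes can be added to it freely. Thus, for $n\ge2$ and given admissible delays, the following are equivalent:

- the rule (4) succeeds on all networks;
- some local integral rule succeeds on all networks;
- all delays have finite dwell.

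We next remove every restriction on the form of the gain law. Since the delay is unknown, the question now concerns families of delays.

**Definition IV.3.** An *envelope* of a family $\mathcal T$ of delays is a nondecreasing function $\psi$, tending to infinity, such that each $T\in\mathcal T$ satisfies $t-T(t)\ge\psi(t)$ for all large $t$. How large $t$ must be may depend on $T$.

A *weight* for $\mathcal T$ is a nondecreasing unbounded function $\rho:\mathbb R\to[1,\infty)$ such that $\log\rho$ is Lipschitz and $\sup_{t\ge0}\rho(t)/\rho(t-T(t))<\infty$ for each $T\in\mathcal T$. ◁

**Theorem IV.4.** Let $\mathcal T$ be a nonempty family of admissible delays, and let $n\ge1$.

I) If $\mathcal T$ has an envelope, then it has a weight. For any weight $\rho$, the decentralized rule

$$\dot k_i(t)=\min\big\{a_i,\;b_i\max\{0,\ \rho(t-\Delta_i)|x_i(t-\Delta_i)|-1\}\big\},\quad k_i(0)\ge0, \tag{9}$$

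succeeds on all networks (2) with delays in $\mathcal T$. So does the centralized rule

$$K=kI_n,\qquad \dot k=\gamma(|x|),\qquad k(0)\ge0, \tag{10}$$

provided that $\gamma\ge0$ is Lipschitz and nondecreasing, vanishes exactly at zero, and satisfies $\int_0^\infty\gamma(1/\rho(t))\,dt<\infty$. Such a $\gamma$ always exists.

II) Suppose that all delays in $\mathcal T$ are order-preserving. If one gain law succeeds on all $n$-node networks (2) with delays in $\mathcal T$, then $\mathcal T$ has an envelope.

*Proof:* See Appendix E. ∎

Section V shows that the smooth admissible delays with $0\le\dot T<1$ have no envelope. Consequently, the hypothesis $\dot T\le d<1$ of [1] cannot be weakened to $\dot T<1$ by any choice of gain law, even for one node. What fails is the combination of state convergence and bounded gains, since Theorem IV.1 gives state convergence alone.

### B. Dual Problems

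The output feedback problem of [1] concerns

$$\dot x(t)=f(t,X(t))+K(t)H(t,X(t)). \tag{11}$$

Both $f$ and $H$ satisfy the assumptions made on $f$ in Section II. Write $X=(x,y_1,\dots,y_r)$. It is assumed in [1] that, for some $c>0$ and some positive vector $w$,

$$\frac{\partial H_i}{\partial x_i}w_i+\sum_{j\ne i}\Big|\frac{\partial H_i}{\partial x_j}\Big|w_j\le-cw_i,\qquad i=1,\dots,n, \tag{12}$$

holds everywhere. Theorems IV.3 and IV.4 of [1] assert that suitable constant gains, and the rule (4), then stabilize (11).

However, the gain also multiplies the delayed part of $H$. The constant $a$ in [1, Appendix D] therefore depends on $K$, and an additional hypothesis is needed. We say that the *delayed coupling is at most* $\mu$ if, everywhere,

$$\sum_{\ell=1}^r\sum_{j=1}^n\Big|\frac{\partial H_i}{\partial y_{\ell,j}}\Big|w_j\le\mu\,c\,w_i,\qquad i=1,\dots,n. \tag{13}$$

**Theorem IV.5.** Apply the rule (4) to a system (11) with admissible delays that satisfies (12) and (13) with $\mu<1$. For all initial conditions, the solution exists uniquely on $[0,\infty)$, and $x(t)\to0$. The gains converge in each of the following cases:

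I) $\mu=0$, and all delays have finite dwell;

II) all $\dot T_\ell\le d\in(0,1)$, and $\mu<(1-d)/r$;

III) all delays are bounded.

*Proof:* See Appendix F. ∎

Finite dwell is necessary in item I), because (8) has the form (11) with $H=-x$. Both thresholds on $\mu$ are also exact, and failure already occurs at equality.

**Theorem IV.6.**

I) The scalar system $\dot x(t)=k(t)\big(x(t-1)-x(t)\big)$ satisfies (12) and (13) with $\mu=1$. No gain law succeeds on it, and no constant gain makes it asymptotically stable.

II) Let $r\ge1$, $d\in(0,1)$, and $\mu=(1-d)/r$. Fix any parameters and initial gains in (4). There is a linear two-node system (11) satisfying (12) and (13), with $r$ smooth positive delays obeying $\dot T_\ell\le d$, that has a solution with $k_2(t)\to\infty$.

*Proof:* See Appendix G. ∎

Both systems meet all hypotheses of [1, Theorem IV.4]. The first also contradicts [1, Theorem IV.3].

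## V. Examples of Tolerable and Intolerable Delays

*A large irregular delay that is tolerated.* The delay $T(t)=t/2+1+\sin t^2$ is unbounded, and its derivative is unbounded above. It is admissible with $R=2$, and $D(T)\le6$. By Theorem IV.1, the rule (4) succeeds on every network (2) with this delay.

*A small delay that only defeats local tuning.* Let $\omega$ be nondecreasing and unbounded, with $1\le\omega(t)\le1+t/2$. It may grow arbitrarily slowly. Choose $s_m\ge1$ so that the intervals $[s_m-1,s_m+m+1]$ are disjoint and in increasing order, and

$$\omega(s_m-1)\ge1+\sum_{j=1}^m(j+2).$$

Let $T(0)=1$. Let $\dot T$ be smooth with values in $[0,1)$, equal to $1-1/m$ on $[s_m,s_m+m]$, and zero outside the intervals above. Then $T\le\omega$. On $[s_m,s_m+m]$, the function $\tau$ advances by exactly one, so $D(T)=\infty$.

By Theorem IV.2, every local integral rule fails on some two-node network with this delay. On the other hand, $\rho(t)=(1+\max\{t,0\})^2$ is a weight. By Theorem IV.4, the centralized version $\dot k=\min\{a,b|x|\}$ of (4) succeeds on every network (2) with the same delay. In particular, Theorem IV.2 needs two nodes.

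*A family that no gain law handles.* Consider all smooth admissible delays with $0\le\dot T<1$, and let $\psi$ be any candidate envelope. Put $t_0=0$, and choose $t_m\ge t_{m-1}+2$ with $\psi(t_m)>m$. There is a smooth $\tau$ with $0<\dot\tau\le1$ and $\tau(t_m)=m-1$ for all $m\ge0$. The delay $t-\tau(t)$ belongs to the family, but $\tau(t_m)<\psi(t_m)$ for all $m\ge1$. Hence the family has no envelope, and item II) of Theorem IV.4 applies.

## VI. Conclusion

Among admissible delays, finite dwell is exactly what local integral rules require on networks with two or more nodes, and the rule of Kawano and Sun attains this limit. A clock or centralization extends the range to every family with an envelope. For order-preserving delays, no deterministic gain law goes further. In output feedback, the rule needs an additional bound on the delayed coupling, whose sharp value is $1$ for bounded delays and $(1-d)/r$ under a rate bound $d\in(0,1)$.

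Apart from item I) of Theorem IV.6, the counterexamples use time-varying coefficients, as the model of [1] permits. We have not determined the corresponding limits for time-invariant vector fields.

## Appendix A: Proof of Theorem III.2

Call a set *separated* if any two of its points are at distance at least one.

**Lemma A.1.** Let $\tau$ satisfy (1). If $\tau^{-1}([p,p+1])$ contains a separated set of $m+1$ points, then $\tau^{-1}([p-R,p+1+R])$ contains $m$ unit intervals with disjoint interiors.

*Proof:* Let $s<s'$ be consecutive points of the separated set. Let $\sigma$ be the last time in $[s,s'-1]$ at which $\tau\ge p$. By (1), $\tau\ge p-R$ on $[\sigma,\sigma+1]$.

Take $t\in(\sigma,\sigma+1]$. If $t\le s'-1$, then $\tau(t)<p$. Otherwise (1) gives $\tau(t)\le\tau(s')+R\le p+1+R$. By continuity, the upper bound also holds at $\sigma$. Thus $[\sigma,\sigma+1]\subset[s,s']$ is a suitable interval. ∎

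For a bounded set $E$, put $\langle E\rangle_h:=\operatorname{meas}(E+(0,h))$. The layer-cake formula gives

$$\langle g\rangle_h=\int_0^\infty\big\langle\{g>\lambda\}\big\rangle_h\,d\lambda. \tag{14}$$

For $E=\{e_1<\dots<e_m\}$,

$$\langle E\rangle_h=h+\sum_{j=1}^{m-1}\min\{h,e_{j+1}-e_j\}. \tag{15}$$

For general $E$, the value $\langle E\rangle_h$ is the supremum over finite subsets. Indeed, each compact subset of $E+(0,h)$ is covered by finitely many intervals $e+(0,h)$.

The first inequality in (6) follows from $\sup_{(t-h,t)}g\ge g(t-h/2)$. For the second, $\langle g^\delta\rangle_h=\langle g\rangle_{h+\delta}$, and (15) gives $\langle E\rangle_{h+\delta}\le(1+\delta/h)\langle E\rangle_h$. For the third, bound the integrand at $t$ by $\int_{t-h-\delta}^tg$ and apply Fubini's theorem.

By (14) and subadditivity, items I) and II) reduce to estimating $\langle\tau^{-1}(E)\rangle_1$ for a single delay.

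(item I) By Lemma A.1, separated subsets of $\tau^{-1}([p,p+1])$ have at most $N_0:=1+(2R+2)D(T)$ points. Taking a maximal one, we cover this preimage by at most $N_0$ intervals of length two. Thus $\langle\tau^{-1}([p,p+1])\rangle_1\le3N_0$.

Suppose that $E$ meets exactly $m$ of the intervals $[p,p+1)$, $p\in\mathbb Z$. Selecting those with $p$ of one parity gives a separated subset of $E$ with at least $m/2$ points. Hence $\langle E\rangle_1\ge m/2$, and

$$\langle\tau^{-1}(E)\rangle_1\le3N_0m\le6N_0\langle E\rangle_1 .$$

(item II) We have $\tau(t')-\tau(t)\ge(1-d)(t'-t)$ for $t'\ge t$. For every finite $F\subset\tau^{-1}(E)$, (15) therefore gives

$$(1-d)\langle F\rangle_1\le\langle\tau(F)\rangle_1\le\langle E\rangle_1.$$

Summing over the $r$ delays proves the claim.

(item III) Here $g^*\le g^{\bar T}$, so (6) applies. ∎

## Appendix B: Proof of Theorem III.3

Normalize $\sum_iv_i=1$, and put $U:=|z|_v$. Almost everywhere, $\frac{d}{dt}|z_i|=\operatorname{sgn}(z_i)\dot z_i$. Hence (3) gives

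$$\dot U\le|g|_v-c\sum_iv_ik_i|z_i|. \tag{16}$$

Integrating from $s$ to $t$ and averaging over $s\in[t-\delta,t]$, we obtain

$$U(t)\le\frac1\delta\int_{t-\delta}^tU+\int_{t-\delta}^t|g|_v,\qquad t\ge\delta. \tag{17}$$

Let $\bar U(t):=\max\{1,\sup_{s\le t}U(s)\}$, and fix $\delta>0$ and $\varepsilon>\lambda$. For $i\in\mathcal I$, (16) implies

$$c\,v_ik_i(t-\delta)\int_{t-\delta}^t|z_i|\le(1+L\delta)\bar U(t).$$

Thus $\int_{t-\delta}^t|z_i|=o(\bar U(t))$ as $t\to\infty$. For $j\in\mathcal J$,

$$\int_{t-\delta}^t|z_j|\le\varepsilon\delta+\bar U(t)\operatorname{meas}\{s\ge t-\delta:|z_j(s)|\ge\varepsilon\}=\varepsilon\delta+o(\bar U(t)).$$

Substitution into (17) yields

$$U(t)\le\varepsilon+(L\delta+o(1))\bar U(t). \tag{18}$$

Choose $L\delta\le1/4$. Then $U\le\varepsilon+\bar U/2$ after some time $t_0$, so $\bar U\le\max\{\bar U(t_0),2\varepsilon\}$. Hence $z$ is bounded. Letting $t\to\infty$ in (18), and then $\delta\to0$ and $\varepsilon\to\lambda$, gives $\limsup U\le\lambda$.

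Finally, suppose $\mathcal I\ne\emptyset$, and let $V:=\sum_{i\in\mathcal I}v_i|z_i|$. The functions $g$ and $k_jz_j$, $j\in\mathcal J$, are bounded. Applying (3) to the columns in $\mathcal I$ gives

$$\dot V\le C-c\Big(\min_{i\in\mathcal I}k_i\Big)V .$$

The minimum tends to infinity, so $V\to0$. ∎

## Appendix C: Proof of Theorem IV.1

Put $U:=|x|_v$ and $F(t):=|f(t,X(t))|_v$. For some $L$,

$$F(t)\le L\Big(U(t)+\max_\ell U(\tau_\ell(t))\Big). \tag{19}$$

(item I) The delays are bounded on compact time intervals, so local existence, uniqueness, and continuation are standard [11, Ch. 2]. Inequality (16) holds with $z=x$ and $|g|_v=F$. Together with (19) and Gronwall's inequality, it bounds $U$ on bounded intervals. Since $0\le\dot k_i\le a_i$, the solution is global.

For $j\in\mathcal J$, the function $\min\{a_j,b_j|x_j|\}$ is integrable on $[0,\infty)$. Theorem III.3 with $\lambda=0$ gives $x(t)\to0$. It follows that

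$$\int_0^\infty|x_j|<\infty,\qquad j\in\mathcal J. \tag{20}$$

(item II) Let $t_-:=\min_\ell\inf_{s\ge0}\tau_\ell(s)$, which is finite and nonpositive. For $t\ge1$, set $U_t:=U1_{[t_-,t]}$ and $F_t:=F1_{[0,t]}$. By (19) and item I) of Theorem III.2,

$$\langle F_t\rangle_1\le\Lambda\langle U_t\rangle_1,\qquad\Lambda:=L(1+N).$$

For $0<\delta\le1$, (17) gives, at every $s\in\mathbb R$,

$$U_t(s)\le U_1(s)+\frac1\delta\int_{s-\delta}^sU_t+\delta\,(F_t)^\delta(s).$$

Taking window integrals and using (6),

$$\langle U_t\rangle_1\le\langle U_1\rangle_1+\frac2\delta\int U_t+2\delta\Lambda\langle U_t\rangle_1 .$$

Fix $\delta$ with $2\delta\Lambda\le1/2$, and absorb the last term. We obtain

$$\int_0^tF\le\Lambda\langle U_t\rangle_1\le C+C_0\int_0^tU,$$

with $C$ and $C_0$ independent of $t$. Integrating (16) now gives

$$\sum_iv_i\int_0^t(ck_i-C_0)|x_i|\le U(0)+C .$$

The terms with index in $\mathcal J$ are bounded by (20). For $i\in\mathcal I$, eventually $ck_i-C_0\ge1$. Hence $|x_i|$ is integrable for every $i\in\mathcal I$, and (4) makes $k_i$ bounded. Therefore $\mathcal I=\emptyset$. ∎

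## Appendix D: Proof of Theorem IV.2

We first show that a node can emit any sufficiently small summable train of pulses.

**Lemma D.1.** Fix a local integral rule and an initial gain for node 1. There is $\eta>0$ with the following property. Let $E_m$ be bounded intervals of length at least one, and let $\beta_m>0$ satisfy $\sum_m\beta_m\operatorname{meas}E_m\le\eta$. Then there are a bounded continuous $\alpha$ and an initial function such that the solution of $\dot x_1=(\alpha-k_1)x_1$ is global and positive, and $x_1\ge\beta_m$ on $E_m$ for every $m$.

*Proof:* Let $\Gamma>0$ be a Lipschitz constant of $\gamma_1$ on $[0,k_1(0)+1]\times[0,1]$, and put $\eta:=\min\{1/2,1/(7\Gamma)\}$. Define

$$\xi(t):=2\sum_m\beta_m\int_{E_m}\operatorname{sech}(t-s)\,ds,\qquad t\in\mathbb R.$$

This function is continuously differentiable, with

$$0<\xi\le1,\qquad|\dot\xi|\le\xi,\qquad\int\xi\le2\pi\eta.$$

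Each $t\in E_m$ lies in a unit subinterval of $E_m$, and $\operatorname{sech}1>1/2$. Thus $\xi\ge\beta_m$ on $E_m$.

Let $\dot\kappa=\gamma_1(\kappa,\xi(t-\Delta_1))$ with $\kappa(0)=k_1(0)$. While $\kappa\le k_1(0)+1$, we have $\dot\kappa\le\Gamma\xi(t-\Delta_1)$. Since $2\pi\eta\Gamma<1$, this level is never reached. Hence $\alpha:=\kappa+\dot\xi/\xi$ is bounded and continuous. With the initial function $\xi|_{(-\infty,0]}$, the unique solution is $(x_1,k_1)=(\xi,\kappa)$. ∎

For $m\ge1$, let $\beta_m:=\eta2^{-m}/(2R+1)$ and

$$\varepsilon_m:=\min\{\gamma_2(k,s):\ 0\le k\le m,\ \beta_me^{-m}/2\le s\le m\}>0.$$

A maximal separated subset of a bounded set of measure $M$ has at least $M/2$ points. Since $D(T)=\infty$, Lemma A.1 provides an interval $E_m$ of length $2R+1$ such that $\tau^{-1}(E_m)$ contains at least $4m/\varepsilon_m$ unit intervals with disjoint interiors. Apply Lemma D.1 to these $E_m$ and $\beta_m$, and take $\phi_2=0$. Then $x_2\ge0$.

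Suppose that the rule succeeds. Then $x_2\le m$ and $k_2\le m$ for some integer $m$. On each unit interval associated with this $m$,

$$\dot x_2\ge\beta_m-mx_2 .$$

Thus $x_2\ge\beta_me^{-m}/2$ on the second half of the interval. On this half, shifted by $\Delta_2$, the gain $k_2$ increases by at least $\varepsilon_m/2$. The total increase is at least $2m$, which contradicts $k_2\le m$.

For the rule (4), the solution is global and $x_2$ is bounded by Theorem IV.1. The same argument then shows that $k_2\to\infty$. ∎

## Appendix E: Proof of Theorem IV.4

(item I) Given an envelope $\psi$, choose $s_0=0$ and $s_{m+1}\ge s_m+1$ with $\psi(s_{m+1})\ge s_m$. Let $\rho=1$ on $(-\infty,0]$ and $\rho(s_m)=2^m$, with $\log\rho$ affine on each $[s_m,s_{m+1}]$. For $T\in\mathcal T$ and large $t\in[s_m,s_{m+1}]$, we have $\tau(t)\ge s_{m-1}$. Hence $\rho(t)\le4\rho(\tau(t))$, and $\rho$ is a weight.

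Now let $\rho$ be any weight. Solutions under (9) or (10) are unique and global, as in Appendix C. The function $z:=\rho x$ satisfies

$$\dot z=g+BKz,\qquad g:=\rho f+(\dot\rho/\rho)z .$$

By (19) and the definition of a weight, $|g(t)|_v\le C\sup_{s\le t}|z(s)|_v$.

Under (9), Theorem III.3 applies with $\lambda=1$. Thus $z$ is bounded, and $x\to0$. For $i\in\mathcal I$, it also gives $z_i\to0$, so $k_i$ is eventually constant. Hence $\mathcal I=\emptyset$.

Under (10), suppose that $k$ is unbounded. Then $\mathcal J=\emptyset$, and Theorem III.3 gives $z\to0$. Eventually $\dot k\le\gamma(1/\rho)$, which is integrable. This is a contradiction, so $k$ is bounded and $\gamma(|x|)$ is integrable. Theorem III.3, applied to $x$ with $\lambda=0$, gives $x\to0$.

One suitable function is

$$\gamma(s):=\int_0^\infty e^{-u}\max\{0,s-1/\rho(u)\}\,du,$$

since it satisfies $\gamma(1/\rho(t))\le e^{-t}$.

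(item II) Take $B=-I_n$, and let $f_i=0$ and $\phi_i=0$ for $i\ge2$. These nodes stay at zero, so it suffices to treat $\dot x=f-kx$ with $n=1$. Fix $\phi\equiv1$. Since $f$ need not depend on its delayed arguments, the law succeeds on all delay-free networks of this form. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$.

*Step 1: Delay-free networks that force a large gain.* We recursively construct finite increasing strings $S$ of positive integers. Each string has an end time $e_S$ and a delay-free drift $f_S(t,x)\ge0$ that vanishes for $t\ge e_S$. Let $x_S$ be the corresponding closed-loop solution. It is positive, because its gain is bounded and $f_S\ge0$. For the empty string, take $f_S=0$ and $e_S=0$.

Given $S$ and any integer $s>e_S$, let $S':=(S,s)$, and let $m$ be the length of $S'$. Put

$$\varepsilon:=\min_{t\le s}x_S(t),\qquad\delta:=\varepsilon e^{-m}/2,\qquad\tilde f:=f_S+\varepsilon\chi(t-s)\chi(x/\delta).$$

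The drift $\tilde f$ has a bounded Jacobian and vanishes at $x=0$. Its solution $\tilde x$ therefore tends to zero. By causality and uniqueness, $\tilde x=x_S$ up to time $s$. Let $t^*>s$ be the first time at which $\tilde x=\delta$.

The gain exceeds $m$ somewhere in $[s,t^*]$. Otherwise, on this interval,

$$\dot{\tilde x}\ge\varepsilon\chi(t-s)-m\tilde x .$$

This gives $\tilde x\ge\varepsilon e^{-m}$ up to time $\min\{s+1,t^*\}$. Since $\varepsilon/m\ge\varepsilon e^{-m}$, the same bound persists up to $t^*$. It contradicts $\tilde x(t^*)=\delta$.

Define

$$e_{S'}:=t^*+1,\qquad f_{S'}:=f_S+\varepsilon\chi(t-s)\chi(e_{S'}-t)\chi(x/\delta).$$

Then $x_{S'}=\tilde x$ up to time $t^*$, so its gain exceeds $m$ before time $e_{S'}$.

*Step 2: A bound on the end times.* Only finitely many strings have all entries at most $s$. Let $\Psi(s)$ be the maximum of $s$ and their end times. The function $\Psi$ is finite and nondecreasing, and it is defined without reference to any delay.

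*Step 3: The envelope.* Suppose that some $T\in\mathcal T$ satisfies $\tau(\Psi(s))\le s$ for infinitely many integers $s$. Select $s_1<s_2<\cdots$ among them so that every $S_m:=(s_1,\dots,s_m)$ is one of the constructed strings. The solutions $x_{S_m}$ and $x_{S_{m+1}}$ agree up to time $s_{m+1}>e_{S_m}$. They define a positive trajectory $x$ along which the law produces an unbounded gain.

This trajectory satisfies $\dot x=u(t)-kx$, where $u$ is continuous and vanishes outside the intervals $[s_m,e_{S_m}]$. On the $m$th interval, order preservation gives $\tau(t)\le\tau(\Psi(s_m))\le s_m$. Therefore

$$0\le u(t)\le\min_{t'\le s_m}x(t')\le x(\tau(t)).$$

Thus $x$ is a closed-loop solution of

$$\dot x(t)=\alpha(t)x(t-T(t))-k(t)x(t),$$

where $\alpha(t):=u(t)/x(\tau(t))$ is continuous with values in $[0,1]$. This contradicts success.

Hence every $T\in\mathcal T$ satisfies $\tau(\Psi(s))>s$ for all large integers $s$. Let $\psi(t)$ be the largest positive integer $s$ with $\Psi(s)\le t$, or zero if there is none. Then $\psi$ is nondecreasing and tends to infinity. For large $t$,

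$$\tau(t)\ge\tau(\Psi(\psi(t)))>\psi(t),$$

so $\psi$ is an envelope. ∎

## Appendix F: Proof of Theorem IV.5

Replacing $x_i$ by $x_i/w_i$ and $H_i$ by $H_i/w_i$ changes only the constants $b_i$ in (4). We may therefore assume that all $w_i=1$. The solution is unique and global, because $f$ and $H$ are globally Lipschitz in $X$ and $0\le\dot k_i\le a_i$. Define

$$V:=\max_{i\in\mathcal I}|x_i|,\quad W:=\max_{j\in\mathcal J}|x_j|,\quad M:=\max\{V,W\},\quad Y(t):=\max_\ell M(\tau_\ell(t)),$$

where an empty maximum is zero. For some $L$, we have $|f_i|,|H_i|\le L(M+Y)$. Fix $\nu\in(\mu,1)$ and $\delta\in(0,1)$.

*Step 1: A pointwise estimate.* The gains in $\mathcal J$ are bounded. Thus $|\dot W|\le C_1(M+Y)$ almost everywhere, with $C_1$ independent of $\nu$ and $\delta$. As in (17),

$$W(t)\le\frac1\delta\int_{t-\delta}^tW+C_1\delta\big(M^\delta(t)+Y^\delta(t)\big). \tag{21}$$

Consider a time at which $V>\max\{W,\nu Y\}$, and let $i\in\mathcal I$ attain $V$. Integrating the Jacobian of $H_i$ along the segment from $0$ to $X(t)$, and using (12) and (13), gives

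$$\operatorname{sgn}(x_i)H_i\le-cV+\mu cY\le-c(1-\mu/\nu)V .$$

Since $k_i\to\infty$, at almost all sufficiently late times of this kind,

$$\dot V\le\big(L(1+1/\nu)-ck_i(1-\mu/\nu)\big)V\le-\frac{\log(1/\delta)}{\delta}V .$$

Let $t$ be large. If $V>\max\{W,\nu Y\}$ throughout $[t-\delta,t]$, then $V(t)\le\delta V(t-\delta)$. Otherwise, let $s$ be the last time in this interval at which the inequality fails. Then $V(t)\le V(s)\le\max\{W(s),\nu Y(s)\}$. In both cases,

$$M(t)\le W^\delta(t)+\nu Y^\delta(t)+\delta M^\delta(t).$$

With (21), we obtain, for all $t$ beyond some $t_0\ge2$,

$$M(t)\le\frac1\delta\int_{t-2\delta}^tW+(\nu+C_1\delta)Y^{2\delta}(t)+(1+C_1)\delta M^{2\delta}(t). \tag{22}$$

*Step 2: Convergence of the state.* Choose $\delta$ so that $\theta:=\nu+(1+2C_1)\delta<1$, and put $\bar M(t):=\max\{1,\sup_{s\le t}M(s)\}$. By (4), the set $\{t\ge0:W(t)\ge\varepsilon\}$ has finite measure for every $\varepsilon>0$. Hence the integral in (22) is $o(\bar M(t))$, and

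$$M(t)\le(\theta+o(1))\bar M(t).$$

It follows that $\bar M$ is eventually constant, and that the integral tends to zero. Since $\tau_\ell\to\infty$, (22) now gives $\limsup M\le\theta\limsup M$. Thus $x\to0$, and (4) shows that $W$ is integrable on $[0,\infty)$.

*Step 3: Convergence of the gains.* In each of the three cases, Theorem III.2 provides $h$ and $N$ satisfying (7) with $\mu N<1$. In case III), this requires taking $h$ large. Choose $\nu$ close to $\mu$, and then $\delta$ small, so that

$$\Theta:=(1+2\delta/h)\big((\nu+C_1\delta)N+(1+C_1)\delta\big)<1 .$$

Let $M_t:=M1_{[t_-,t]}$, with $t_-$ as in Appendix C. On $[0,t]$ we have $Y=(M_t)^*$. Apply (22) on $[t_0,t]$, take window integrals, and use (6) and (7). The result is

$$\langle M_t\rangle_h\le\langle M_{t_0}\rangle_h+\frac{h+2\delta}{\delta}\int_0^\infty W+\Theta\langle M_t\rangle_h .$$

Hence $\langle M_t\rangle_h$ is bounded uniformly in $t$. By (6), $M$ is integrable on $[0,\infty)$, so all gains converge. ∎

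## Appendix G: Proof of Theorem IV.6

(item I) Conditions (12) and (13) hold with $w=c=\mu=1$. For $\phi\equiv1$, the function $x\equiv1$ is a solution for every gain.

(item II) Put $q:=1-d$, so that $\mu=q/r<1$. Consider

$$\begin{aligned}\dot x_1&=\alpha(t)x_1-k_1x_1,\\ \dot x_2&=x_1+k_2\Big(-x_2+\mu\sum_{\ell=1}^r\theta_\ell(t)\,x_2(\tau_\ell(t))\Big).\end{aligned} \tag{23}$$

The functions $\theta_\ell$ will be continuous, with values in $[0,1]$ and disjoint supports. Then (12) and (13) hold with $w=(1,1)$ and $c=1$. The construction has rounds $m=1,2,\dots$. In round $m$, node 1 emits one pulse, and node 2 echoes it $m$ times with almost no loss of integral.

*Step 1: The delays.* Round $m$ starts at a time $s_m>0$, chosen below. Suppressing the index $m$, define for $p=0,\dots,m$

$$\lambda_p:=m^2(r/q)^p,\quad G:=2\lambda_m/d,\quad\sigma_p:=s_m+pG,\quad Q_p:=[\sigma_p,\sigma_p+\lambda_p].$$

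The intervals $Q_p$ are disjoint. For $p<m$, divide $Q_{p+1}$ into $r$ consecutive pieces $Q_{p+1,\ell}$ of length $\lambda_p/q$. The map $t\mapsto qt+\zeta_{\ell,p}$ takes $Q_{p+1,\ell}$ onto $Q_p$, where

$$\zeta_{\ell,p}:=d\sigma_p-qG-(\ell-1)\lambda_p<d\sigma_p .$$

These numbers increase with $p$, because $0\le(\ell-1)\lambda_p\le\lambda_m<dG$ for $p<m$. Choose $s_m$ so large that round $m$ begins after the previous round ends, and $\zeta_{\ell,0}$ exceeds $-1$ and all values from earlier rounds.

Let $\zeta_\ell$ be smooth and nondecreasing, with $\zeta_\ell(0)=-1$. In each round, let it rise to $\zeta_{\ell,p}$ in the gap between $Q_p$ and $Q_{p+1}$, and keep it constant elsewhere. Set $\tau_\ell(t):=qt+\zeta_\ell(t)$. The delays $T_\ell(t)=dt-\zeta_\ell(t)$ are smooth, positive, and admissible, and $\dot T_\ell\le d$.

Let $\theta_\ell$ be supported in the interiors of the pieces $Q_{p+1,\ell}$. On each piece, let it equal one outside a set of measure at most one. Obtain $\alpha$ and $\phi_1$ from Lemma D.1, taking $E_m$ to be the interval $Q_0$ of round $m$ and $\beta_m:=\eta/(2m^4)$. This is allowed because $\sum_m\beta_mm^2<\eta$. Finally, take $\phi_2=0$.

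*Step 2: Divergence of the gain.* Regard $k_2(t)$ as a given coefficient. The second equation of (23) is then linear, with input $x_1$. By variation of constants and the method of steps, nonnegative inputs and initial data give nonnegative solutions. In particular, $x_2>0$ for $t>0$, so eventually $k_2\ge\underline k$ for some $\underline k>0$.

Suppose that $k_2\le\bar k$ for all time. For large $m$, let $y$ solve the same linear equation with input $\beta_m1_{Q_0}$ and zero initial data. Applying the positivity property to $y$, $x_2-y$, and $\bar y-y$ gives

$$0\le y\le x_2,\qquad y\le\bar y:=\frac{\beta_m}{\underline k(1-\mu)} .$$

Put $A_p:=\int_{Q_p}k_2y$. Integrating the equation for $y$ over $Q_0$ gives

$$A_0\ge\beta_mm^2-\bar y.$$

Since $k_2$ is nondecreasing, $k_2(t)\ge k_2(\tau_\ell(t))$ on $Q_{p+1,\ell}$. A change of variables then gives

$$\int_{Q_{p+1,\ell}}\theta_\ell(t)k_2(t)y(\tau_\ell(t))\,dt\ge\frac{A_p}{q}-\bar k\bar y .$$

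Integrating the equation over $Q_{p+1}$ and using $\mu r=q$, we find

$$A_{p+1}\ge\mu r\Big(\frac{A_p}{q}-\bar k\bar y\Big)-\bar y\ge A_p-(1+\bar k)\bar y .$$

Therefore, for all large $m$ and all $p\le m$,

$$A_p\ge\beta_m\Big(m^2-\frac{(m+1)(1+\bar k)}{\underline k(1-\mu)}\Big)\ge\frac{\beta_mm^2}{2}=\frac{\eta}{4m^2}.$$

Round $m$ thus contributes at least $\eta/(4\bar km)$ to $\int_0^\infty x_2$, and this integral diverges. By Theorem IV.5, $x_2\to0$, so eventually $\dot k_2(t)=b_2x_2(t-\Delta_2)$. This contradicts $k_2\le\bar k$. Hence $k_2\to\infty$. ∎

## References

[1] Y. Kawano and Z. Sun, "Virtual contraction approach to decentralized adaptive stabilization of nonlinear time-delayed networks," arXiv:2504.10855, 2025.

[2] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

[3] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," *Automatica*, vol. 129, 2021; arXiv:2105.14004.

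[4] A. Selivanov, A. Fradkov, and E. Fridman, "Passification-based decentralized adaptive synchronization of dynamical networks with time-varying delays," *J. Franklin Inst.*, vol. 352, no. 1, pp. 52–72, 2015.

[5] S. Zhu *et al.*, "Adaptive exponential synchronization of complex networks with nondifferentiable time-varying delay," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, 2023.

[6] H. R. Feyzmahdavian, B. Besselink, and M. Johansson, "Stability analysis of monotone systems via max-separable Lyapunov functions," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018; arXiv:1607.07966.

[7] T. Chen and L. Wang, "Global $\mu$-stability of delayed neural networks with unbounded time-varying delays," *IEEE Trans. Neural Netw.*, vol. 18, no. 6, 2007.

[8] X. Liu, "Adaptive finite time stability of delayed systems with applications to network synchronization," arXiv:2002.00145, 2020.

[9] A. Ilchmann and E. P. Ryan, "Universal $\lambda$-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, vol. 30, no. 2, 1994.

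[10] J. J. F. Fournier and J. Stewart, "Amalgams of $L^p$ and $\ell^q$," *Bull. Amer. Math. Soc.*, vol. 13, no. 1, 1985.

[11] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.
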